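\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}
\title{Convex-Concave Semi-Infinite Programming in\\
$\tO(\sqrt d\,\log(1/\epsilon))$ Rounds of Constraint Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how often the constraints of a convex semi-infinite program
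must be resampled in order to solve it. We assume the Slater condition, and
that the constraint is concave in an index ranging over a convex body in
$\R^d$. We need neither smoothness nor strong convexity. For a problem with $m$
variables, each iteration of our algorithm draws $\tO(m)$ constraints from a
Gibbs distribution and solves one finite convex program. With high probability,
the optimality gap and the largest constraint violation are at most $\epsilon$
after $\tO(\sqrt d\log(1/\epsilon))$ iterations, a bound in which $m$ appears
only through logarithms. We then prove a lower bound for all algorithms that
obtain constraints by Gibbs sampling or by naming their indices. Consider
normalized minimax problems with $m=d$ large and $Q$ queries per round, where
$d^7\le Q\le e^{cd}$ for a small constant $c$ and
$e^{-\sqrt{d\log Q}}\le\epsilon\le d^{-8}$. There the two bounds agree, and the
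optimal number of rounds is $\Theta(\sqrt{d/\log Q}\,\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}

In semi-infinite programming (SIP), a decision $x\in\R^m$ has to satisfy
$g(x,\xi)\le0$ for every index $\xi$ in an infinite set $\Xi\subset\R^d$; see
\cite{HK}. Most algorithms alternate between two tasks. They select finitely
many indices by examining $g(x,\cdot)$ at the current point, and they use the
selected constraints to find a new point. We want to know how many such rounds
are needed.

Wei, Haskell, and Zhao \cite{WHZ} regularize the dual problem with an entropy,
so that the dual iterate is a Gibbs measure on $\Xi$, and they approximate this
measure by Monte Carlo. Their error decays like $1/\sqrt K$ in the number $K$ of
iterations. Their sample size depends on a density bound, and their general
estimate of that bound is exponential in the inverse regularization parameter.
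They conclude by calling for faster rates and better sampling schemes.

Some structure is needed when $d$ is large. If $g(x,\cdot)$ is merely Lipschitz,
then checking a single point can take exponentially many evaluations. Unlike
\cite{WHZ}, we therefore assume that $g(x,\cdot)$ is concave, as is usual in
robust optimization \cite{BDV,BHKM}. We show that Gibbs sampling then gives
global linear convergence, at a rate governed by $\sqrt d$, and that this rate
cannot be improved in a natural model of constraint sampling.

\subsection{Related Work}

\textit{Exchange methods}: These add violated constraints to a finite master
problem. The general bound of Mutapcic and Boyd \cite{MB} is exponential in $m$.
Oustry and Cerulli \cite{OC} prove sublinear rates under additional assumptions.
Central cutting plane methods \cite{Vai} take $\tO(m\log(1/\epsilon))$
iterations. When the index is concave they can be applied to the dual instead,
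with the primal solution recovered as in \cite{NOR}. This gives
$\tO(\min\{m,d\}\log(1/\epsilon))$ rounds, the best bound with logarithmic
dependence on $\epsilon$ that we know for constraint generation on our class.

\textit{Sampling methods}: The scenario approach \cite{CC} controls the
probability of violation, but not its size. Clarkson \cite{Cla} reweights and
resamples a finite set of constraints, in a number of rounds proportional to
$m$ up to a logarithm. Adaptive Gibbs sampling is combined with stochastic
approximation in \cite{WHZ2}. Online learning reduces a robust problem to
$\cO(1/\epsilon^2)$ nominal problems \cite{BHKM}.

\textit{Annealing and barrier methods}: Simulated annealing optimizes over a
convex body in $\R^d$ in $\tO(\sqrt d)$ phases \cite{KV,LV}. It is tied to the
entropic barrier \cite{BE,AH}, whose derivatives can be estimated by sampling
\cite{BdK}. We take our cooling schedule from this work. Annealing the dual
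function of an SIP directly would require a minimization over $x$ at every step
of the random walk. A barrier method in $x$ needs a barrier for the decision
set, and its parameter is at least $m$ already for a cube
\cite[Proposition 2.3.6]{NN}.

\textit{Lower bounds}: Parallel convex minimization with a local oracle needs
$\widetilde\Omega(d^{1/3})$ rounds \cite{Nem}, and in fact
$\widetilde\Omega(\sqrt d)$ rounds, by the ``wall'' construction of Bubeck et
al.\ \cite{BJLLS}. Gibbs sampling is not a local oracle, so these results do not
apply to it. Our construction adapts their wall, together with the chains of
hidden directions in \cite{WS,CJJS}.

\subsection{Contributions}

For SIPs that are convex in the decision and concave in the index, we obtain the
following results.
\begin{enumerate}
\item We prove a descent theorem whose constants do not depend on any dimension
(Theorem \ref{thm:descent}). If a point improves on the current one by a fixed
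margin for most constraints under the Gibbs measure, then a suitable step toward
it lowers the regularized worst case. No bound on the remaining violations is
required.
\item Under the Slater condition, we give an algorithm that solves
$\tO(\sqrt d\log(1/\epsilon))$ finite convex programs with $\tO(m)$ sampled
constraints each (Theorem \ref{thm:main}). The decision set may be any compact
convex set, and the data may be nonsmooth.
\item We prove a lower bound for algorithms that use Gibbs samples and
constraints of their own choosing (Theorem \ref{thm:lower}). In the range stated
in the abstract it matches the upper bound up to a constant factor, jointly in
the dimension, the accuracy, and the sample size (Corollary \ref{cor:tight}).
\end{enumerate}
These results count rounds. One of our iterations costs much more than a
gradient step, and we do not claim fewer function evaluations in total than
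cutting plane methods.

Section \ref{sec:prelim} states the assumptions, and Section \ref{sec:reg}
develops the regularized problem. Section \ref{sec:inexact} analyzes an inexact
algorithm under deterministic conditions, which Section \ref{sec:mc} meets by
sampling. Section \ref{sec:lower} contains the lower bound. The main theorems
are proved where they are stated, and the supporting lemmas are proved in
Section \ref{sec:proofs}. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

The problem data are as follows:
\begin{description}
\item[A1] A nonempty compact convex decision set $\X\subset\R^m$;
\item[A2] A continuous convex objective $f:\X\to\R$;
\item[A3] A compact convex index set $\Xi\subset\R^d$ with nonempty interior;
\item[A4] A continuous function $g:\X\times\Xi\to\R$ that is convex in $x$;
\item[A5] For every $x\in\X$, the function $g(x,\cdot)$ is concave.
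\end{description}
We wish to solve
\[
\mathbb P:\qquad f^*\triangleq\min_{x\in\X}\{f(x):g(x,\xi)\le0,\ \forall\xi\in\Xi\}.
\]

\begin{assumption}[Slater condition]\label{ass:slater}
There is $\tilde x\in\X$ with $\sigma\triangleq-\max_{\xi\in\Xi}g(\tilde x,\xi)>0$,
and we know a number $\bar\rho\ge1+(f(\tilde x)-f^*)/\sigma$.
\end{assumption}

We use the following classical result three times.

\begin{thm}[Pr\'ekopa \cite{Pre}]\label{thm:prekopa}
If $h:\R^n\times\R\to[-\infty,\infty)$ is concave, then
$s\mapsto\int e^{h(\eta,s)}d\eta$ is log-concave.
\end{thm}

\begin{center}
\begin{tabular}{l}
\hline
Key notation\\
\hline
$\|\cdot\|$ denotes the Euclidean norm, and $u_+=\max\{u,0\}$\\
$B_r$ denotes the closed ball of radius $r$ about the origin\\
$\alpha\in(0,10^{-3}]$ is a violation probability, and $a=\log(1/\alpha)$\\
$\tO$ hides logarithmic factors in $m$, $d$, the range of the data,
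$\log(1/\epsilon)$,\\
\qquad and the inverse failure probability\\
\hline
\end{tabular}
\end{center}

\section{The Regularized Saddle-Point Problem}\label{sec:reg}

We first write Problem $\mathbb P$ as a saddle-point problem and regularize it.
We then study how the regularized gap responds to a change of the
regularization parameter, and to a change of the primal point.

\subsection{Dual Bound}

Define
\[
\Y\triangleq\{(\tau,\tau\xi):0\le\tau\le\bar\rho,\ \xi\in\Xi\},\qquad
L(x,\eta)\triangleq f(x)+\tau g(x,\xi)\quad\text{for }\eta=(\tau,\tau\xi),
\]
and consider
\[
\mathbb{SP}:\qquad P^*\triangleq\min_{x\in\X}P(x),\qquad
P(x)\triangleq\max_{\eta\in\Y}L(x,\eta).
\]

\begin{lem}\label{lem:penalty}
Under A1--A5 and Assumption \ref{ass:slater}, $\Y$ is a convex body of dimension
$n=d+1$, and $L$ is continuous, convex in $x$, and concave in $\eta$. If
$P(x)\le P^*+\epsilon$, then $f(x)\le f^*+\epsilon$ and $g(x,\xi)\le\epsilon$ for
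all $\xi\in\Xi$.
\end{lem}

Until the end of Section \ref{sec:mc}, we use only that $\Y\subset\R^n$ is a
convex body and that $L$ is continuous and convex-concave. The results therefore
also cover $\min_x\max_\xi g(x,\xi)$, with $\Y=\Xi$, $L=g$, and $n=d$. Let $V>0$
be a known upper bound on $\max L-\min L$.

\subsection{Regularization and Cooling}

For $\beta>0$, define
\[
F_\beta(x)\triangleq\log\Big(\frac1{\mathrm{vol}(\Y)}\int_\Y e^{\beta L(x,\eta)}d\eta\Big),
\qquad
\Gamma(x,\beta)\triangleq F_\beta(x)-\min_{\X}F_\beta .
\]
The \emph{Gibbs measure} $\pi_{x,\beta}$ is the distribution on $\Y$ with density
proportional to $e^{\beta L(x,\cdot)}$. As in \cite{WHZ}, it maximizes the
expected value of $L(x,\cdot)$ minus $\kappa=1/\beta$ times the Kullback-Leibler
divergence from the uniform distribution, and the maximum is
$F_\beta(x)/\beta$. Thus $\pi_{x,\beta}$ serves as our dual iterate.

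\begin{lem}\label{lem:approx}
If $\beta V\ge1$, then
$P(x)-P^*\le\big(\Gamma(x,\beta)+1+n\log(\beta V)\big)/\beta$ for all $x\in\X$.
\end{lem}

The next result shows that a point with a bounded gap keeps a bounded gap when
$\beta$ grows by a factor of about $1+1/\sqrt n$.

\begin{thm}\label{thm:cooling}
For all $x\in\X$, $\beta>0$, and $\gamma\in(0,1)$,
\[
\Gamma(x,(1+\gamma)\beta)\le2\Gamma(x,\beta)-n\log(1-\gamma^2).
\]
\end{thm}

\begin{proof}
Let $\beta_\pm=(1\pm\gamma)\beta$. A change of variables gives
\[
\mathrm{vol}(\Y)\,\beta^ne^{F_\beta(x)}=\int_{\beta\Y}e^{\beta L(x,\eta/\beta)}d\eta .
\]
The exponent is the perspective of a concave function, so this quantity is
log-concave in $\beta$ by Theorem \ref{thm:prekopa}. This is the usual annealing
estimate \cite{KV,LV}, and it yields
\begin{equation}\label{eq:anneal}
F_{\beta_+}(x)+F_{\beta_-}(x)\le2F_\beta(x)-n\log(1-\gamma^2).
\end{equation}
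Next let $x_\pm$ minimize $F_{\beta_\pm}$, and put
$\bar x=(\beta_+x_++\beta_-x_-)/(2\beta)\in\X$. By convexity,
$2\beta L(\bar x,\cdot)\le\beta_+L(x_+,\cdot)+\beta_-L(x_-,\cdot)$. The
Cauchy-Schwarz inequality then gives
\[
2\min F_\beta\le2F_\beta(\bar x)\le\min F_{\beta_+}+\min F_{\beta_-}.
\]
Combine this with \eqref{eq:anneal} and use $\Gamma(x,\beta_-)\ge0$.
\end{proof}

\subsection{A Descent Theorem}

Fix $x$ and $\beta$, and write $\pi=\pi_{x,\beta}$. For $y\in\X$ and
$\lambda\in[0,1]$, define
\begin{equation}\label{eq:delta}
\Delta_y(\eta)\triangleq\beta\big(L(y,\eta)-L(x,\eta)\big),\qquad
S_y(\lambda)\triangleq\E_\pi\min\{1,e^{\lambda\Delta_y}\}.
\end{equation}
We have $F_\beta(y)-F_\beta(x)=\log\E_\pi e^{\Delta_y}$, the identity behind Monte
Carlo likelihood maximization \cite{GT}. A sample cannot estimate this
expectation reliably, because a set of tiny probability may dominate it. It can
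estimate the expectation of a truncated weight \cite{Ion}, such as
$S_y(\lambda)$. Our key observation is that the truncated expectation is
log-concave in the logarithm of the truncation level. If it grows slowly between
two levels, then it grows slowly at all higher levels.

\begin{thm}\label{thm:descent}
Suppose that $y\in\X$ and $\lambda\in[0,1]$ satisfy
\begin{equation}\label{eq:admissible}
\pi(\Delta_y>0)\le\alpha\qquad\text{and}\qquad15\alpha\le S_y(\lambda)\le60\alpha .
\end{equation}
Then $x^+=x+\frac\lambda2(y-x)$ satisfies $F_\beta(x^+)\le F_\beta(x)-a/6$.
\end{thm}

\begin{proof}
Let $h_0=\beta L(x,\cdot)$ and $h_1=(1-\lambda)\beta L(x,\cdot)+\lambda\beta L(y,\cdot)$.
Both are concave. Put $W=e^{h_1-h_0}=e^{\lambda\Delta_y}$. Convexity in $x$ gives
$\beta L(x^+,\cdot)\le(h_0+h_1)/2$, and so
\[
F_\beta(x^+)-F_\beta(x)\le\log\E_\pi\sqrt W .
\]
For $s\in\R$, let
\[
U(s)\triangleq\E_\pi\min\{W,e^s\}
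=\frac{\int_\Y\exp\big(\min\{h_1(\eta),\,h_0(\eta)+s\}\big)d\eta}{\int_\Y e^{h_0(\eta)}d\eta}.
\]
The exponent in the numerator is jointly concave in $(\eta,s)$. Hence $U$ is
log-concave by Theorem \ref{thm:prekopa}.

Let $s_1=\log16$. We have $U(0)=S_y(\lambda)$ and
$U(s_1)\le U(0)+15\pi(W>1)\le U(0)+15\alpha$. By \eqref{eq:admissible},
$U(s_1)\le2U(0)$ and $U(s_1)\le75\alpha$. The chord of $\log U$ over $[0,s_1]$
thus has slope at most $1/4$, and concavity gives
\begin{equation}\label{eq:plateau}
U(s)\le U(s_1)e^{(s-s_1)/4},\qquad\forall s\ge s_1.
\end{equation}
For every $w>0$, direct integration shows that
\[
\sqrt w=\sqrt{\min\{w,16\}}
+\frac14\int_{s_1}^\infty\big(\min\{w,e^s\}-\min\{w,16\}\big)e^{-s/2}ds .
\]
Take $w=W$ and then expectations. Jensen's inequality for the first term and
\eqref{eq:plateau} for the second give
\[
\E_\pi\sqrt W\le\sqrt{U(s_1)}+\frac{U(s_1)}8
\le\sqrt{75\alpha}+\frac{75\alpha}8\le9\sqrt\alpha .
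\]
Finally, $\log(9\sqrt\alpha)=\log9-a/2\le-a/6$, because $a\ge\log1000>3\log9$.
\end{proof}

\section{The Inexact Primal-Dual Algorithm}\label{sec:inexact}

Algorithm \ref{alg:inexact} has one type of step for each of the last two
theorems. We leave open for now how the type of step and the pair
$(y_k,\lambda_k)$ are chosen.

\begin{algorithm}[H]
\caption{\label{alg:inexact}The Inexact Algorithm}
\textbf{Input:} $x_0\in\X$, accuracy $\epsilon\in(0,V]$, level
$\alpha\in(0,10^{-3}]$, and tolerance $t\ge a$.

Set $\beta_0=1/V$ and $\gamma=\min\{1/2,\sqrt{t/n}\}$.

\textbf{For} $k=0,1,2,\ldots$ take one of the following steps.

\quad\emph{Primal step:} Choose $y_k\in\X$ and $\lambda_k\in[0,1]$.

\qquad Set $x_{k+1}=x_k+\frac{\lambda_k}2(y_k-x_k)$ and $\beta_{k+1}=\beta_k$.

\quad\emph{Cooling step:} If $t+1+n\log(\beta_kV)\le\beta_k\epsilon$, then
\textbf{return} $x_k$.

\qquad Otherwise set $x_{k+1}=x_k$ and $\beta_{k+1}=(1+\gamma)\beta_k$.
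\end{algorithm}

\begin{defn}
A primal step is \emph{admissible} if $(y_k,\lambda_k)$ satisfies
\eqref{eq:admissible} at $(x_k,\beta_k)$. A cooling step is \emph{admissible} if
$\Gamma(x_k,\beta_k)\le t$.
\end{defn}

\begin{thm}\label{thm:inexact}
Let
\begin{equation}\label{eq:K}
\ell\triangleq\log\frac{(n+t+1)V}\epsilon,\qquad
\bar K\triangleq\frac{75\max\{2t,\sqrt{nt}\}}a\,\ell .
\end{equation}
If every step taken in the first $\lfloor\bar K\rfloor$ iterations is admissible,
then Algorithm \ref{alg:inexact} stops within $\bar K$ iterations, and its output
$x$ satisfies $P(x)\le P^*+\epsilon$.
\end{thm}

\begin{proof}
Call the iterations that share one value of $\beta$ a stage. The first stage
starts with $\Gamma\le\beta_0V=1$. By Theorem \ref{thm:cooling}, each later stage
starts with $\Gamma\le2t+\frac43n\gamma^2\le4t$. A primal step lowers the
nonnegative quantity $\Gamma$ by at least $a/6$, by Theorem \ref{thm:descent}. A
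stage therefore has at most $24t/a+1\le25t/a$ iterations.

If $\beta V\ge e^{2\ell}$, then
\[
t+1+n\log(\beta V)\le(n+t+1)\sqrt{\beta V}\le\beta\epsilon,
\]
so the stopping test is met. Since $\log(1+\gamma)\ge4\gamma/5$ and
$\ell/\gamma\ge4$, there are at most $2+5\ell/(2\gamma)\le3\ell/\gamma$ stages.
The product of the two bounds is $\bar K$. The last step is an admissible
cooling step, so Lemma \ref{lem:approx} gives the stated accuracy.
\end{proof}

\section{Approximation with Monte Carlo Sampling}\label{sec:mc}

Admissibility requires only rough information about $\pi_{x_k,\beta_k}$, and one
sample supplies it. Half of the sample is used to look for a direction, and the
other half is used to select the step length.

\begin{algorithm}[H]
\caption{\label{alg:mc}The Algorithm with Monte Carlo Sampling}
\textbf{Input:} $x_0$, $\epsilon$, $\alpha$ as in Algorithm \ref{alg:inexact},
and $\delta\in(0,1)$. Set
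\[
N=\big\lceil4\big(ma+\log(1/\delta)\big)/\alpha\big\rceil,\qquad t=a+\log(N/\delta).
\]
Run Algorithm \ref{alg:inexact}, and choose step $k$ as follows. Here $\Delta_y$
is formed at $(x_k,\beta_k)$.

\quad 1. Draw $\eta_1,\ldots,\eta_{2N}$ independently from $\pi_{x_k,\beta_k}$.

\quad 2. Solve the finite convex program
\begin{equation}\label{eq:master}
\min_{y\in\X}\big\{\|y-x_k\|^2:\ \Delta_y(\eta_i)\le-a,\ i=1,\ldots,N\big\}.
\end{equation}

\quad 3. If \eqref{eq:master} is infeasible, take a cooling step.

\quad 4. Otherwise take a primal step. Let $y_k$ solve \eqref{eq:master}, and let
$\lambda_k$ be the least $\lambda\in[0,1]$ with
\[
\widehat S(\lambda)\triangleq\frac1N\sum_{i=N+1}^{2N}
\min\{1,e^{\lambda\Delta_{y_k}(\eta_i)}\}\le30\alpha,
\]
\qquad or $\lambda_k=1$ if there is none.
\end{algorithm}

For Problem $\mathbb P$, Step 1 draws $(\tau,\xi)$ with density proportional to
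$\tau^de^{\beta_k\tau g(x_k,\xi)}$, so it involves only the function
$g(x_k,\cdot)$. The constraints in \eqref{eq:master} are upper bounds on
$f(y)+\tau_ig(y,\xi_i)$, and they are linear when the SIP is linear.

\begin{thm}\label{thm:main}
With probability at least $1-4\bar K\delta$, Algorithm \ref{alg:mc} stops within
the number $\bar K$ of iterations in \eqref{eq:K}, and returns $x\in\X$ with
$P(x)\le P^*+\epsilon$. For Problem $\mathbb P$ under A1--A5 and Assumption
\ref{ass:slater}, we have $n=d+1$, and this point satisfies
\[
f(x)-f^*\le\epsilon\qquad\text{and}\qquad g(x,\xi)\le\epsilon,\quad\forall\xi\in\Xi .
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:inexact}, Lemma \ref{lem:penalty}, and a union bound, it is
enough to show that each step is inadmissible with probability at most
$4\delta$, conditionally on the past. Write $\pi=\pi_{x_k,\beta_k}$ and
$\Gamma=\Gamma(x_k,\beta_k)$.

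First suppose that $\Gamma>t$, and let $y^\circ$ minimize $F_{\beta_k}$. Then
$\E_\pi e^{\Delta_{y^\circ}}=e^{-\Gamma}$, so Markov's inequality gives
\[
\pi(\Delta_{y^\circ}>-a)\le e^{a-\Gamma}\le\delta/N .
\]
Thus $y^\circ$ is feasible for \eqref{eq:master} with probability at least
$1-\delta$. An inadmissible cooling step therefore has probability at most
$\delta$.

Now consider a primal step. By Lemma \ref{lem:scenario} (the scenario bound for
\eqref{eq:master}), outside an event of probability $\delta$ we have
$\pi(\Delta_{y_k}>-a)\le\alpha$. Condition on $\eta_1,\ldots,\eta_N$ for which
this holds. The first requirement in \eqref{eq:admissible} is then met. The
function $S_{y_k}$ is continuous and nonincreasing, with $S_{y_k}(0)=1$ and
$S_{y_k}(1)\le\alpha+e^{-a}=2\alpha$. Hence there are $\lambda'<\lambda''$ in
$(0,1)$ with $S_{y_k}(\lambda')=60\alpha$ and $S_{y_k}(\lambda'')=15\alpha$. The
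Chernoff bounds for independent variables in $[0,1]$ give
\[
\Pr\big(\widehat S(\lambda')\le30\alpha\big)\le e^{-60\alpha N/8}\le\delta,\qquad
\Pr\big(\widehat S(\lambda'')\ge30\alpha\big)\le e^{-15\alpha N/3}\le\delta .
\]
Outside these two events, $\lambda_k\in(\lambda',\lambda'']$, because
$\widehat S$ is continuous and nonincreasing. The second requirement in
\eqref{eq:admissible} follows.
\end{proof}

\begin{rem}\label{rem:regimes}
(i) With $\alpha=10^{-3}$, we have $N=\cO(m+\log(1/\delta))$ and
$t=\cO(\log(2m/\delta))$. Since $\bar K$ is polylogarithmic in $1/\delta$, we can
choose $\delta$ so that $4\bar K\delta$ is below any desired level. This gives
$\tO(\sqrt d\log(1/\epsilon))$ iterations with $\tO(m)$ samples each.

(ii) Larger samples reduce the number of iterations. If also
$\alpha\le\delta/m$, then $N\le9a/\alpha^2\le\alpha^{-3}$ and $t\le5a$, so
\[
\bar K\le75\max\{10,\sqrt{5n/a}\}\,\ell .
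\]

(iii) If $\tilde x$ and $\sigma$ are known, then
$(\sigma x+\epsilon\tilde x)/(\sigma+\epsilon)$ is exactly feasible, and its
objective value is at most $f^*+\bar\rho\epsilon$.

(iv) The Gibbs measures are log-concave. Given evaluations of $g$, a membership
oracle for $\Xi$, and inner and outer balls, they can be sampled approximately
in polynomial time \cite{LV2}. An error of $\delta'$ in total variation per
sample adds at most $2N\bar K\delta'$ to the failure probability.

(v) Several constraint families with index dimensions $d_j$ and a common Slater
point are covered by taking a product of the sets $\Y$, with
$n=\sum_j(d_j+1)$. This includes constraints that are a maximum of finitely many
convex-concave functions.
\end{rem}

\section{A Lower Bound for Constraint Sampling}\label{sec:lower}

In this section $\X$ and $\Xi$ are the unit balls of $\R^m$ and $\R^d$. Let
$\mathcal G$ be the class of convex-concave functions $g$ that are $1$-Lipschitz
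in each argument. The task is to minimize $P(x)=\max_{\xi\in\Xi}g(x,\xi)$, which
is the SIP of minimizing $v$ subject to $g(x,\xi)\le v$ for all $\xi\in\Xi$.

\begin{defn}\label{def:model}
A \emph{sampling algorithm} submits $Q$ queries in each round. They may depend on
its internal randomness and on the answers from earlier rounds. There are two
kinds of query.

(i) An \emph{index query} names $\xi\in\Xi$. The answer is the whole function
$g(\cdot,\xi)$.

(ii) A \emph{Gibbs query} names $x\in\X$ and a compactly supported probability
measure $\nu$ on $[0,\infty)$. The answer is a fresh sample $(\beta,\xi)$ from the
law proportional to $e^{\beta g(x,\xi)}\nu(d\beta)\,d\xi$, together with the
function $g(\cdot,\xi)$.
\end{defn}

Computation between rounds is unrestricted. The model contains grids, uniform
sampling ($\beta=0$), approximate separation (large $\beta$), and finite
differences in $\xi$. The measure $\nu$ accommodates the variable $\tau$ in
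Algorithm \ref{alg:mc}. When $g$ is affine in $x$, the normalized dual iterates
of \cite{WHZ} are also Gibbs measures of this kind. The model does not allow
sampling from arbitrary densities built from $g$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$,
$m\ge(d+1)/2$, $1\le Q\le e^{cd}$, $0<\epsilon\le d^{-8}$, and
\[
1\le K\le c\min\Big\{d,\ \sqrt{\frac d{\log(dQ)}}\,\log\frac1\epsilon\Big\}.
\]
For every sampling algorithm with $K$ rounds there is $g\in\mathcal G$, affine in
$x$, on which the output $\hat x\in\X$ satisfies $P(\hat x)\le P^*+\epsilon$ with
probability at most $1/4$.
\end{thm}

We first describe the hard instance. Suppose that $d=2n_0+1$, and write
$\xi=(z,p,q)\in\R\times\R^{n_0}\times\R^{n_0}$. For even $d$, append one
coordinate that is restricted to $[-1,1]$ in the sets below and has no other
role. Write $x=(x_0,x')\in\R\times\R^{n_0}$; any further coordinates of $x$ are
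ignored. Put
\[
T=K+3,\qquad\theta=C_1\sqrt{\log(dQ)/d},\qquad b=\tanh(\theta/2).
\]
We choose the absolute constant $C_1$ large and then $c$ small. Since $d\ge1/c$,
we may assume that
\begin{equation}\label{eq:params}
d\ge40,\qquad4/\sqrt{n_0}\le\theta\le1,\qquad T\le n_0/512,\qquad
4\theta T<\log(1/\epsilon).
\end{equation}

Let $v_1,\ldots,v_T$ be a uniformly random orthonormal system in $\R^{n_0}$. For
$w\in\R^{n_0}$, write $w_j=\langle v_j,w\rangle$. Let $\Pi_j$ be the projection
onto the orthogonal complement of $v_1,\ldots,v_j$, with $\Pi_0$ the identity.
Define the radii
\[
r_0(w)=1,\qquad r_j(w)=\min_{|s|\le\theta}\big\{r_{j-1}(w)\cosh s-w_j\sinh s\big\}.
\]
Each $r_j$ is concave, depends only on $w_1,\ldots,w_j$, and is at most
$r_{j-1}$. With the convention $q_{T+1}=0$, let $\C$ be the convex set defined by
\begin{gather}
|z|\le1,\qquad q_1\ge2z-1,\label{eq:source}\\
\|\Pi_Tp\|\le r_T(p),\qquad\|\Pi_Tq\|\le r_T(q),\label{eq:wall}\\
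q_{j+1}\ge p_j-b\big(r_{j-1}(p)+r_j(q)\big),\qquad j=1,\ldots,T.\label{eq:link}
\end{gather}
For $1\le k\le K$, let $\C_k$ be defined by \eqref{eq:source}, by \eqref{eq:link}
for $j<k$, and by
\[
\|\Pi_{k-1}p\|\le r_{k-1}(p),\qquad\|\Pi_kq\|\le r_k(q).
\]
The set $\C_k$ depends only on $v_1,\ldots,v_k$. All of these sets lie between
$B_{1/d}$ and $B_d$, by Lemma \ref{lem:radii}. Let
$\psi(\xi)=\inf\{s>0:\xi\in s\C\}$ be the gauge of $\C$, and let $\psi_k$ be the
gauge of $\C_k$. For $\xi\in B_d$, define
\begin{equation}\label{eq:hard}
g(x,\xi)=x_0(z-1)+\langle x',p-q\rangle-2d\,(\psi(\xi)-1)_+,
\end{equation}
and define $g_k$ in the same way from $\psi_k$. Since $\psi$ is convex and
$d$-Lipschitz, the rescaled function $g(x,d\cdot\xi)/(3d^3)$ belongs to
$\mathcal G$. Rescaling maps queries to queries of the same kind, so we work with
\eqref{eq:hard} on $B_d$.

The mechanism is as follows. An algorithm that knows $v_{k-1}$ can push $p$ in
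that direction. Then \eqref{eq:link} pushes $q$ along $v_k$ and reveals it, but
nothing pushes $p$ along $v_k$ until the next round. The slack in
\eqref{eq:link} hides the later links. The signal decays by a factor
$e^{-\theta}$ per link, and the radii make the slack decay at the same rate. This
is the source of the factor $\log(1/\epsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider an ideal run in which round $k$ is answered with $g_k$ in place of $g$.
The queries of round $k$ then depend only on $v_1,\ldots,v_{k-1}$ and on
independent randomness. By Lemma \ref{lem:query} (which compares the two answers
to one query), the real and ideal runs can be coupled so that they differ with
probability at most
\[
KQ\cdot5d\,(dQ)^{-3}\le5/d\le1/8 .
\]
The ideal output $\hat x$ depends only on $v_1,\ldots,v_K$ and on independent
randomness. Given these, the law of the last three vectors is invariant under
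sign changes. So with probability at least $7/8$, we have
$\langle\hat x',v_i\rangle\le0$ for some $i>K$. The same event holds for the real
output with probability at least $3/4$.

On this event, Lemma \ref{lem:values} (which bounds the values of the instance)
shows that the rescaled optimality gap is at least
\[
\frac{e^{-2\theta T}}{3d^3(T+2)}\ge e^{-2\theta T}d^{-4}>\epsilon .
\]
Here we used \eqref{eq:params} and $d^{-4}\ge\sqrt\epsilon$. Averaging over
$v_1,\ldots,v_T$ gives a fixed instance with the required property.
\end{proof}

\begin{cor}\label{cor:tight}
Let $d$ be sufficiently large, $(d+1)/2\le m\le d$, $d^7\le Q\le e^{cd}$, and
$e^{-\sqrt{d\log Q}}\le\epsilon\le d^{-8}$. The least number of rounds in which a
sampling algorithm can find an $\epsilon$-optimal point for every
$g\in\mathcal G$, with probability at least $3/4$, is
\[
\Theta\Big(\sqrt{\frac d{\log Q}}\,\log\frac1\epsilon\Big).
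\]
\end{cor}

\begin{proof}
In this range the displayed quantity is at most $d$, so the lower bound follows
from Theorem \ref{thm:lower}. For the upper bound, run Algorithm \ref{alg:mc} for
at most $\bar K$ iterations with $\Y=\Xi$, $L=g$, $V=4$, $\alpha=(Q/2)^{-1/3}$,
and $\delta=d\alpha$. By Remark \ref{rem:regimes}(ii), each iteration makes
$2N\le Q$ Gibbs queries, and $\bar K$ has the stated order. The failure
probability is at most $4\bar K\delta=\cO(d^2\alpha)=\cO(d^{-1/3})$.
\end{proof}

\section{Proofs of Supporting Results}\label{sec:proofs}

Subsections \ref{sub:saddle} and \ref{sub:scenario} complete the upper bound.
Subsections \ref{sub:geometry} and \ref{sub:query} complete the lower bound.

\subsection{The Saddle-Point Problem}\label{sub:saddle}

\begin{proof}[Proof of Lemma \ref{lem:penalty}]
The set $\Y$ is a truncated cone over $\Xi$. The map
$(\tau,\tau\xi)\mapsto\tau g(x,\xi)$ is the perspective of a concave function. It
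is continuous at the apex because $g$ is bounded. Convexity in $x$ is clear.

Let $v(x)=(\max_\xi g(x,\xi))_+$, so that $P=f+\bar\rho v$. The point
$(\sigma x+v(x)\tilde x)/(\sigma+v(x))$ is feasible. Convexity of $f$ therefore
gives
\[
f(x)\ge f^*-v(x)\,\frac{f(\tilde x)-f^*}\sigma\ge f^*-(\bar\rho-1)v(x).
\]
Thus $P(x)\ge f^*+v(x)$. Since $P=f$ on the feasible set, $P^*=f^*$. The claim
follows from these facts and $f\le P$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $\eta^*$ maximize $L(x,\cdot)$, and put $s=1/(\beta V)\le1$. By concavity,
$L(x,\cdot)\ge P(x)-1/\beta$ on the set $(1-s)\eta^*+s\Y$, whose relative volume
is $s^n$. Hence $F_\beta(x)\ge\beta P(x)-1-n\log(\beta V)$. On the other hand,
$F_\beta\le\beta P$ gives $\min F_\beta\le\beta P^*$.
\end{proof}

\subsection{The Sampled Program}\label{sub:scenario}

The next lemma is the standard scenario argument \cite{CC}. We include the proof
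because \eqref{eq:master} may be infeasible.

\begin{lem}\label{lem:scenario}
The probability that \eqref{eq:master} is feasible and that its solution $y$
satisfies $\pi(\Delta_y>-a)>\alpha$ is at most $\delta$.
\end{lem}

\begin{proof}
For $I\subset\{1,\ldots,N\}$, let $y_I$ be the unique solution when only the
constraints in $I$ are kept, if it exists. Suppose that \eqref{eq:master} has the
solution $y$. The $N$ convex sets $\{y'\in\X:\Delta_{y'}(\eta_i)\le-a\}$ and the
open ball of radius $\|y-x_k\|$ about $x_k$ have no common point. By Helly's
theorem, some $m+1$ of these sets have no common point. The ball is one of them,
since all the others contain $y$. Hence $y=y_I$ for some $I$ with $|I|\le m$.

For fixed $I$, the samples outside $I$ are independent of $y_I$. If $y_I$ has
violation probability above $\alpha$, then it satisfies all of them with
probability at most $(1-\alpha)^{N-m}$. The probability in question is therefore
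at most $(eN/m)^me^{-\alpha(N-m)}$. The inequality $\log(eu)\le u$ with
$u=\alpha N/(2m)$ gives $m\log(eN/m)\le\alpha N/2+m\log(2/\alpha)$. The
probability is thus at most $e^{2ma-\alpha N/2}\le\delta$.
\end{proof}

\subsection{Geometry of the Hard Instance}\label{sub:geometry}

For $0\le i<T$, we measure the alignment of $w$ with $v_{i+1},\ldots,v_T$ by the
seminorm
\[
[w]_i\triangleq\max\Big\{\frac8\theta\max_{i<j\le T}|w_j|,\ \
2\Big(\sum_{i<j\le T}w_j^2\Big)^{1/2}\Big\}.
\]
Let $\mathcal A_k\triangleq\{(z,p,q):[p]_{k-1}\le r_{k-1}(p),\ [q]_k\le r_k(q)\}$.

\begin{lem}\label{lem:radii}
Let $0\le i<T$, $w\in\R^{n_0}$, and $R=r_i(w)$.

(i) If $[w]_i\le R$, then for all $i<j\le T$,
\[
|w_j|\le b\,r_{j-1}(w),\qquad r_j(w)\ge0,\qquad
r_j(w)^2-\|\Pi_jw\|^2=R^2-\|\Pi_iw\|^2 .
\]

(ii) If $\|\Pi_Tw\|\le r_T(w)$, then $R\ge0$ and $[w]_i\le n_0R$.

(iii) We have $\C\cap\mathcal A_k=\C_k\cap\mathcal A_k$. Both $\C$ and $\C_k$
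contain $B_{1/d}$ and are contained in $B_d$.
\end{lem}

\begin{proof}
(i) If $r\ge0$ and $|u|\le r\tanh\theta$, then the minimum of
$r\cosh s-u\sinh s$ over $|s|\le\theta$ is $\sqrt{r^2-u^2}$. Suppose inductively
that $r_{j-1}(w)=(R^2-\sum_{i<l<j}w_l^2)^{1/2}$, which is at least $\sqrt3R/2$.
Since $\theta/3\le b\le\tanh\theta$, we get
$|w_j|\le\theta R/8\le b\,r_{j-1}(w)$. Hence
$r_j(w)=(r_{j-1}(w)^2-w_j^2)^{1/2}$, which continues the induction and proves the
claims.

(ii) All radii are nonnegative, since they are nonincreasing in $j$. From
$0\le r_j(w)\le r_{j-1}(w)\cosh\theta-|w_j|\sinh\theta$ we obtain
\begin{equation}\label{eq:coord}
|w_j|\le2r_{j-1}(w)/\theta .
\end{equation}
Thus $[w]_i\le R\max\{16/\theta^2,4\sqrt T/\theta\}\le n_0R$ by
\eqref{eq:params}.

(iii) On $\mathcal A_k$, part (i) shows that \eqref{eq:wall} is equivalent to the
two norm constraints of $\C_k$, and that \eqref{eq:link} holds automatically for
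$j\ge k$. If $\|\xi\|\le1/d\le\theta/8$, then \eqref{eq:source} holds, and part
(i) with $i=0$ gives all other constraints of both sets. Finally, on either set
\eqref{eq:coord} gives $\|p\|,\|q\|\le1+2\sqrt T/\theta\le n_0$, so
$\|\xi\|\le d$.
\end{proof}

\begin{lem}\label{lem:values}
For the function \eqref{eq:hard}, we have $P^*\le-e^{-2\theta T}/(T+2)$.
Moreover, $P(x)\ge0$ whenever $\langle x',v_i\rangle\le0$ for some $i\le T$.
\end{lem}

\begin{proof}
The linear form $x_0z+\langle x',p-q\rangle$ is at most $2d$ on $\C$. So
$g(x,\cdot)$ does not increase along a ray from the origin after the ray leaves
$\C$, and its maximum is attained in $\C$. By the minimax theorem,
\[
P^*=-\min_{(z,p,q)\in\C}\|(z-1,\,p-q)\| .
\]
Put $\varrho=e^{-\theta}$, and note that $b(1+\varrho)=1-\varrho$ and
$b(1+e^\theta)=e^\theta-1$.

Take $(z,p,q)\in\C$ and let $\omega=\|(z-1,p-q)\|$. Define $E_1=3\omega$ and
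$E_{j+1}=e^\theta E_j+\omega$. We claim that, for $j=1,\ldots,T$,
\[
\min\{p_j,q_j\}\ge\varrho^{j-1}-E_j,\qquad
\max\{r_{j-1}(p),r_{j-1}(q)\}\le\varrho^{j-1}+E_j .
\]
For $j=1$ this follows from \eqref{eq:source}. Assume that it holds for $j$.
Taking $s=\theta$ in the definition of $r_j$ gives
$\max\{r_j(p),r_j(q)\}\le\varrho^j+e^\theta E_j$. Then \eqref{eq:link} gives
\begin{equation}\label{eq:propagate}
q_{j+1}\ge\varrho^{j-1}-E_j-b(1+\varrho)\varrho^{j-1}-b(1+e^\theta)E_j
=\varrho^j-e^\theta E_j .
\end{equation}
For $j<T$ we also have $p_{j+1}\ge q_{j+1}-\omega$, which proves the claim. Now
use \eqref{eq:propagate} with $j=T$. Since $q_{T+1}=0$ and
$E_T\le(T+2)e^{\theta(T-1)}\omega$, we get $\omega\ge e^{-2\theta T}/(T+2)$.

For the second statement, take
\[
z=1,\qquad p=\sum_{j<i}\varrho^{j-1}v_j,\qquad q=\sum_{j\le i}\varrho^{j-1}v_j .
\]
Then $r_j(p)=\varrho^{\min\{j,i-1\}}$ and $r_j(q)=\varrho^{\min\{j,i\}}$. The
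constraints \eqref{eq:link} hold with equality for $j<i$, and trivially for
$j\ge i$. Since \eqref{eq:source} and \eqref{eq:wall} also hold, this point
belongs to $\C$. The value of $g$ there is
$-\varrho^{i-1}\langle x',v_i\rangle\ge0$.
\end{proof}

\subsection{The Information in One Query}\label{sub:query}

We use L\'evy's inequality \cite{Led}. On the unit sphere of a $D$-dimensional
Euclidean space, a $1$-Lipschitz function exceeds its mean by $s$ with
probability at most $2e^{-c_0Ds^2}$, where $c_0>0$ is absolute.

Fix $v_1,\ldots,v_T$, and let $u$ be a uniform unit vector in a subspace of
$\R^{n_0}$ of dimension at least $n_0/2$. Each $u_j$ has mean zero, and
$(\sum_ju_j^2)^{1/2}$ has mean at most $\sqrt{2T/n_0}\le1/16$. Apply L\'evy's
inequality with $s=\theta/32$ to this norm and to each $\pm u_j$. If $C_1$ is
large enough, we obtain
\begin{equation}\label{eq:levy}
\Pr\big([u]_i>1/4\big)\le\zeta\triangleq(dQ)^{-3}.
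\end{equation}
By rotational symmetry, the same bound applies when a vector $w$ and
$v_1,\ldots,v_i$ are fixed and the remaining $v_j$ are random:
\begin{equation}\label{eq:generic}
\Pr\big([w]_i>\|\Pi_iw\|/4\big)\le\zeta .
\end{equation}

\begin{lem}\label{lem:query}
Fix $k\le K$, the vectors $v_1,\ldots,v_{k-1}$, and a query. For each choice of
$v_k,\ldots,v_T$, the answers under $g$ and $g_k$ can be coupled so that the
probability that they differ, averaged over $v_k,\ldots,v_T$, is at most
$5d\zeta$.
\end{lem}

\begin{proof}
Call $\xi=(z,p,q)$ \emph{flat} if $[p]_{k-1}\le\|\Pi_{k-1}p\|/2$ and
$[q]_k\le\|\Pi_kq\|/2$.

\emph{Step 1: $\psi=\psi_k$ at flat points.} A flat point of $\C_k$ clearly lies
in $\mathcal A_k$. We show the same for a flat point of $\C$. Let
$R=r_{k-1}(p)$, and suppose that $[p]_{k-1}>R$. Then $R>0$ by Lemma
\ref{lem:radii}(ii). The convex inequality $\|\Pi_Tw\|\le r_T(w)$ holds at $w=p$
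and at $w=p-\Pi_{k-1}p$. Hence it holds at the point $w$ between them with
$[w]_{k-1}=R$. At that point Lemma \ref{lem:radii}(i) gives
$\|\Pi_{k-1}w\|\le R$, whereas flatness gives $\|\Pi_{k-1}w\|\ge2R$. This is a
contradiction. The same argument applies to $q$.

By Lemma \ref{lem:radii}(iii), $\C$ and $\C_k$ thus contain the same flat points.
Flatness is preserved by scaling, so the gauges agree at flat points. By
\eqref{eq:generic}, a fixed index is flat with probability at least $1-2\zeta$.
This settles index queries.

\emph{Step 2: symmetric distributions concentrate on flat points.} Consider a
Gibbs query $(x,\nu)$. By \eqref{eq:generic}, outside an event of probability
$2\zeta$,
\begin{equation}\label{eq:xgeneric}
[x']_i\le\|\Pi_ix'\|/4\qquad\text{for }i=k-1,\,k.
\end{equation}
Fix $v_k,\ldots,v_T$ for which this holds. Call a measure \emph{symmetric} if it
is invariant under the orthogonal maps of the component $\Pi_{k-1}p$ that fix
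$\Pi_{k-1}x'$, and under those of the component $\Pi_kq$ that fix $\Pi_kx'$.

Under a symmetric probability measure, split $\Pi_{k-1}p$ into a part parallel to
$\Pi_{k-1}x'$ and a part orthogonal to it. The second part, when nonzero, has a
uniform direction in a subspace of dimension at least $n_0/2$. By
\eqref{eq:xgeneric} and \eqref{eq:levy}, both parts have seminorm at most
$\|\Pi_{k-1}p\|/4$, except with probability $\zeta$. The same holds for $q$. So
the flat points have probability at least $1-2\zeta$.

\emph{Step 3: comparison of the two sets.} Let $B$ be any ball about the origin,
and let $\beta\ge0$. Let $\mu$ and $\mu_k$ have the density
$\exp(\beta x_0z+\beta\langle x',p-q\rangle)$ on $\C\cap B$ and on $\C_k\cap B$,
respectively. Writing $\|\cdot\|_1$ for the $L^1$ norm of a density, we claim that
\begin{equation}\label{eq:compare}
\|\mu-\mu_k\|_1\le10n_0\zeta\,\|\mu_k\|_1 .
\end{equation}
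It suffices to prove this on each fiber where only $\Pi_{k-1}p$ and $\Pi_kq$
vary. We keep the names $\mu$ and $\mu_k$ for the measures on such a fiber. There
$R_1=r_{k-1}(p)$ and $R_2=r_k(q)$ are constant. Both measures vanish if
$\min\{R_1,R_2\}\le0$ (by Lemma \ref{lem:radii}(ii)), if one of the common
constraints on the fixed coordinates fails, or if the fiber misses the interior
of $B$. Otherwise $\mu_k$ is nonzero and symmetric, and we use the seminorm
\[
\mathcal N=\max\big\{[p]_{k-1}/R_1,\ [q]_k/R_2\big\}.
\]
By Lemma \ref{lem:radii}, the two measures agree on $\{\mathcal N\le1\}$, and
$\mu$ is supported on $\{\mathcal N\le n_0\}$. Flat points of $\C_k$ have
$\mathcal N\le1/2$, so Step 2 gives
$\mu_k(\mathcal N>1/2)\le2\zeta\|\mu_k\|_1$.

The function $H(s)=\mu(\mathcal N\le s)$ is log-concave by Theorem
\ref{thm:prekopa}, and $H(1)/H(1/2)\le(1-2\zeta)^{-1}$. Therefore
\[
\|\mu\|_1=H(n_0)\le(1-2\zeta)^{-2n_0}H(1)\le(1+8n_0\zeta)H(1).
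\]
Since $H(1)\le\|\mu_k\|_1$, it follows that
\[
\|\mu-\mu_k\|_1\le\mu(\mathcal N>1)+\mu_k(\mathcal N>1)
\le(8n_0+2)\zeta\,\|\mu_k\|_1 .
\]
This proves \eqref{eq:compare}.

\emph{Step 4: comparison of the answers.} For $\beta>0$,
\[
e^{-2d\beta(\psi(\xi)-1)_+}
=\int_1^\infty\mathbf 1\{\xi\in s\C\}\,2d\beta\,e^{-2d\beta(s-1)}ds,
\]
and likewise for $\psi_k$. After dilation, \eqref{eq:compare} applies to each
pair $s\C\cap B_d$ and $s\C_k\cap B_d$. For $\beta=0$ the two Gibbs densities
coincide. Integrating over $s$ and $\beta$ shows that \eqref{eq:compare} also
holds for the measures $e^{\beta g(x,\xi)}\nu(d\beta)d\xi$ and
$e^{\beta g_k(x,\xi)}\nu(d\beta)d\xi$. After normalization, their samples can
therefore be coupled to differ with probability at most $10n_0\zeta$.

The index sampled under $g_k$ has a symmetric law. By Steps 1 and 2, it satisfies
$g(\cdot,\xi)=g_k(\cdot,\xi)$ except with probability $2\zeta$. Including the
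failure of \eqref{eq:xgeneric}, the answers differ with probability at most
$(10n_0+4)\zeta\le5d\zeta$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that a convex SIP with a concave $d$-dimensional index and a Slater
point can be solved through $\tO(\sqrt d\log(1/\epsilon))$ sampled convex
programs with $\tO(m)$ constraints each. In the model of Definition
\ref{def:model} and the range of Corollary \ref{cor:tight}, the number of rounds
is optimal up to a constant factor. Log-concavity drives both results. It
prevents unseen constraints from spoiling a primal step, and it prevents the
hidden part of the hard instance from attracting Gibbs samples.

Our constants are large, and we have not tested the algorithm numerically. We do
not know whether the sample size can be made independent of $m$ without more
rounds. We also leave open whether, for several constraint families, the largest
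index dimension can replace the sum in Remark \ref{rem:regimes}(v).

\end{document}
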